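# Sharp detection thresholds for stock co-jump networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The co-jump network model of Ding, Li, Liu and Zheng (2024) specifies the jump and pairwise co-jump intensities of $N$ stocks and leaves all higher-order dependence free. We study the record length $T$ needed to find weak communities in this model. We assume a fixed number of communities of comparable size, nondegenerate intensities of constant order, and $\log N=o(T)$. A polynomial-time algorithm then recovers the number of communities and almost all labels once $T$ exceeds an explicit threshold given by the matrix Chernoff inequality, provided that $T$ times the smallest singular value of the community matrix diverges. For two symmetric, weakly separated communities, we prove that this threshold is the minimax limit, constant included, and that the algorithm has the optimal error exponent. If the two co-jump intensities differ by $o(1/N)$, the transition is all-or-nothing. Below the threshold no procedure beats random guessing under the worst dependence, and above it every stock is labeled correctly under any dependence.

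*JEL classification:* C14, C38, C58

*Keywords:* Co-jumps, Community detection, Dependent edges, Minimax threshold, Number of communities

## 1. Introduction

### 1.1. Co-jumps and their dependence

When news arrives, several stock prices often jump at the same instant. Such co-jumps can be located in high-frequency data (Mancini, 2009; Gilder et al., 2014), and counting them for each pair of stocks gives a weighted network. Its edges are dependent, because one event that moves $s$ stocks adds to $s(s-1)/2$ edges at once.

Ding et al. (2024) describe this network by the Degree-Corrected Block Model with Dependent Multivariate Poisson edges (DCBM-DMP). The model restricts only the intensities of single jumps and of pairs. They show that a variant of SCORE (Jin, 2015) labels all $N$ stocks correctly from a record of length $T\gg\log N$ when the $K\times K$ community matrix $P$ is fixed and nonsingular. They also remark that longer records allow $|\lambda_{\min}(P)|\gg N^{-1/2}$. Their theory takes $K$ as given.

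Three basic questions remain. How long must the record be before a weak community can be found at all? What does the unknown dependence cost? And is anything lost by reducing the record of joint jumps to a pairwise network?

### 1.2. Thresholds for community detection

For two symmetric communities with independent edges, there are two thresholds. One can beat random guessing above the Kesten–Stigum threshold (Massoulié, 2014; Mossel et al., 2015, 2018). Exact recovery needs a signal larger by a factor of order $\log N$ (Abbe et al., 2016). With degree correction, Gao et al. (2018) find the optimal error exponent, and Jin et al. (2021, 2023) treat testing and the estimation of $K$. Recent work covers Poisson edges (Arts, 2026) and non-uniform hypergraphs (Fernandez et al., 2026). These models specify the whole law of the data. Moitra et al. (2016) show that a monotone adversary can shift the first threshold.

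The closest results concern the clustering of variables. Berthet et al. (2019) determine the order of the sample size for exact recovery in the Ising blockmodel. Bunea et al. (2020) obtain minimax orders for block covariance models, with guarantees for sub-Gaussian or bounded observations. Ndaoud (2022) finds the sharp error exponent for two-component Gaussian mixtures.

It is also well known that sample covariance matrices of bounded vectors may need an extra factor $\log N$ to concentrate (Rudelson, 1999; Tropp, 2012). That fact concerns one statistic, and it does not show that all procedures must pay this factor. To our knowledge, the minimax detection threshold was not known when only pairwise intensities are specified.

### 1.3. Our contributions

First, we give an algorithm for the degree-corrected model with any fixed, unknown $K$. Under the regularity conditions of Section 2.4, it finds $K$ and almost all labels when $T|\lambda_{\min}(P)|\to\infty$ and $T$ exceeds
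$$T_*=\frac{R\log N}{\min_k h(\beta_k)},\qquad h(t)=(1+t)\log(1+t)-t,$$
by any fixed factor greater than one. Here $R\asymp N$ is explicit, and the $\beta_k$ are standardized signal eigenvalues. The eigenvalue $\lambda_{\min}(P)$ may vanish at any rate.

Second, we prove that for two symmetric, weakly separated communities no procedure succeeds uniformly below $T_*$. This holds even for procedures that see which stocks jumped at every event. The pairwise network therefore attains the same minimax threshold as the full record. For every $K\ge2$, there are models for which the constant in $T_*$ cannot be lowered.

Third, in the same symmetric setting, we find the optimal error exponent above $T_*$. For very weak signals, the thresholds for detection and exact recovery coincide. The range of partial recovery familiar from independent edges disappears.

Section 2 states the model, the algorithm and the theorems. Section 3 describes the resulting phase diagram, and Section 4 concludes. All proofs are in Appendix A.

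We write $\|\cdot\|$ for the Euclidean and spectral norms, $X_{i\cdot}$ for the $i$th row of $X$, and $\lambda_{\min}(P)$ for the eigenvalue of $P$ of smallest modulus. The vectors $e_k$ form the standard basis, $\mathbf 1$ is the vector of ones, and $J=\mathbf 1\mathbf 1^\top$. Limits are taken as $N\to\infty$, and "with high probability" means with probability tending to one. The positive constants $c$ and $C$ may change from line to line.

## 2. Setting and main results

### 2.1. The co-jump network model

An event is described by a pattern $x\in\{0,1\}^N$, where $x_i=1$ if stock $i$ jumps. Events with pattern $x$ arrive as independent Poisson processes with rates $\nu(x)$. Events with $x=0$ are invisible. As in the theory of Ding et al. (2024), jumps on $[0,T]$ are observed without error. The co-jump matrix and its mean are
$$A=\frac1T\sum_{\text{events}}xx^\top,\qquad \Sigma=\sum_x\nu(x)\,xx^\top .$$

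Stock $i$ has a label $g_i\in\{1,\dots,K\}$. The measure $\nu$ is a DCBM-DMP if
$$\Sigma_{ii}=\theta_i,\qquad \Sigma_{ij}=\theta_i\theta_jP_{g_ig_j}\quad(i\ne j),\tag{2.1}$$
where $P$ is symmetric with nonnegative entries. In the notation of Ding et al. (2024), $\nu$ is $\theta_{latent}$ times the law of their i.i.d. Bernoulli vectors. We place no restriction on the joint jumps of three or more stocks.

### 2.2. Signal strength

Let $\Omega_{ij}=\theta_i\theta_jP_{g_ig_j}$ for all $i,j$, and let $\psi_i=\theta_i-\Omega_{ii}$. Then $\Sigma=\Omega+\Psi$, where $\Psi=\mathrm{diag}(\psi_i)$. Put
$$M=\Psi^{-1/2}\Omega\Psi^{-1/2},\qquad R=\sum_{i=1}^N\frac1{4\psi_i},\qquad \rho_k=\sum_{i:g_i=k}\frac{\theta_i^2}{\psi_i}.$$
Let $\beta_1,\dots,\beta_K$ be the nonzero eigenvalues of $M$. They are at least $-1$, because $\Sigma$ is positive semidefinite. The *threshold* and the *error exponent* are
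$$T_*=\frac{R\log N}{\min_kh(\beta_k)},\qquad 
\mathcal I=T\cdot\min_i\frac{\theta_i^2}{\rho_{g_i}}\cdot\min_k\frac{\beta_k^2}{1+\beta_k}.\tag{2.2}$$

### 2.3. Algorithm for counting and recovering the communities

Fix $\varepsilon\in(0,1)$. We call the following algorithm *Chernoff-Edge Spectral clustering (CES)*.

- **Step I.** For $i\neq j$, let $\hat p_{ij}=A_{ij}/(A_{ii}A_{jj})$. Let $j(i)$ minimize $\max_{l\ne i,j}|\hat p_{il}-\hat p_{jl}|$ over $j\ne i$. Set $\hat\psi_i=A_{ii}-A_{ii}^2\hat p_{ij(i)}$, and form $\hat\Psi$ and $\hat R$ from these values.
- **Step II.** Select the eigenvalues $\lambda$ of $\hat M=\hat\Psi^{-1/2}A\hat\Psi^{-1/2}-I$ that satisfy
$$h(\lambda)>(1+\varepsilon)\hat R\log N/T.$$
Let $\hat K$ be their number, and let $\hat U$ hold their orthonormal eigenvectors.
- **Step III.** Scale the nonzero rows of $\hat U$ to unit length and run k-means++ with $\hat K$ centers. Let $\hat C$ have the centers as columns, and set $\tilde Z=\hat U\hat C$.
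- **Step IV.** Cut $[0,T]$ into $L=\lceil4/\varepsilon\rceil$ equal periods. Let $A_p$ be the co-jump matrix of period $p$. Obtain $\hat\Psi_{-p}$ and $\hat U_{-p}$ by running Steps I–II on the other periods. Let $\Pi_p$ be the orthogonal projection onto the column space of
$$Y_p=\hat\Psi^{-1/2}(A_p-\hat\Psi)\hat\Psi_{-p}^{-1/2}\hat U_{-p}.$$
Output $\hat g_i=\arg\max_k\big(L^{-1}\sum_p\Pi_p\tilde Z\big)_{ik}$.

If a step is undefined, the output is arbitrary. The running time is polynomial in $N$ and the number of events.

Step I adapts the nearest-neighbor diagonal correction of Bunea et al. (2020). Step IV combines the usual refinement of a preliminary clustering (Abbe et al., 2016; Gao et al., 2018) with cross-fitting (Chernozhukov et al., 2018).

### 2.4. Theoretical properties of CES

All parameters except $K$ may depend on $N$.

**Assumption 1.** $K$ is fixed and $P$ is nonsingular. For some $c>0$, every community has at least $cN$ stocks, and $c\le\psi_i\le\theta_i\le1/c$ for all $i$.

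**Assumption 2.** $\min_k(1+\beta_k)\ge c$ for some $c>0$.

**Assumption 3.** $\log N=o(T)$.

Assumption 2 says that the eigenvalues of $\Sigma$ are bounded away from zero. It holds whenever $P$ is positive definite. We need no eigengap and no bound on the total event rate.

Let $\mathrm{Hamm}(g,\hat g)$ be the number of wrong labels, minimized over permutations of the labels. We set it to $N$ if $\hat K\ne K$.

**Theorem 2.1.** *Under Assumptions 1–3, $\mathbb P(\hat K\le K)\to1$. If in addition $T\ge(1+2\varepsilon)T_*$ and $T|\lambda_{\min}(P)|\to\infty$, then $\mathbb P(\hat K=K)\to1$, and the labels $\arg\max_k\tilde Z_{ik}$ have Hamming error $o_{\mathbb P}(N)$.*

**Theorem 2.2.** *Under Assumptions 1–3, suppose that $T\ge(1+3\varepsilon)T_*$ and $T|\lambda_{\min}(P)|\to\infty$. Then $\mathcal I\to\infty$ and, for every $\delta\in(0,1)$,*
$$\mathbb P\big(\mathrm{Hamm}(g,\hat g)\le Ne^{-(1-\delta)\mathcal I}\big)\to1 .$$
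*If also $\liminf\mathcal I/\log N>1$, then all labels are correct with high probability.*

**Remark 2.1.** Both theorems hold along every sequence of measures $\nu$ satisfying (2.1). They are therefore uniform over the higher-order dependence. The procedure in Theorem 2.1 uses only the matrix $A$.

**Remark 2.2.** Write $\lambda=|\lambda_{\min}(P)|$, so that $\min_k|\beta_k|\asymp N\lambda$. Under Assumptions 1–3, CES recovers $K$ and all labels when
$$T\ge C\log N\left(\frac1\lambda+\frac1{N\lambda^2}\right).$$
This is the order found by Bunea et al. (2020) without degree correction. It has no barrier at $\lambda=N^{-1/2}$.

### 2.5. Lower bounds

Fix $\psi,b>0$. Let $\beta=\beta_N\ne0$ satisfy
$$\beta\ge-1+c,\qquad\beta=o(N),\tag{2.3}$$
and put $d=\psi\beta/N$. We code two communities by $g\in\{\pm1\}^N$ and define two classes of measures:
$$\begin{aligned}
\mathcal S_0&=\{\nu:\ \Sigma=\psi I+bJ\},\\
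\mathcal S_\beta&=\{\nu:\ \Sigma=\psi I+bJ+d(J+gg^\top)\text{ for some $g$ with }|\mathbf 1^\top g|\le\sqrt N\}.
\end{aligned}$$
The first class has one community. The second has two, with co-jump intensity $b+2d$ within communities and $b$ between them.

In $\mathcal S_\beta$, we have $\beta_1+\beta_2\sim Nb/\psi$ and $\beta_1\beta_2\sim N\beta b/\psi$. Hence $\beta_1\sim Nb/\psi$ and $\beta_2\sim\beta$. Assumptions 1–2 hold for large $N$, and
$$T_*\sim T_\beta:=\frac{N\log N}{4\psi h(\beta)},\qquad 
\mathcal I\sim\mathcal I_\beta:=\frac{2\psi T\beta^2}{N(1+\beta)}.\tag{2.4}$$

Below, a test $\phi$ and an estimator $\hat g\in\{\pm1\}^N$ may use the whole event record and the values of $\psi$, $b$ and $\beta$. For fixed $\delta\in(0,1/2)$, define
$$\mathrm{Err}(\phi)=\sup_{\mathcal S_0}\mathbb E\phi+\sup_{\mathcal S_\beta}\mathbb E(1-\phi),\qquad
\mathrm{Fail}(\hat g)=\sup_{\mathcal S_\beta}\mathbb P\big(\mathrm{Hamm}(g,\hat g)\ge(\tfrac12-\delta)N\big).$$

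**Theorem 2.3.** *Assume (2.3). The following hold for all sequences of tests and estimators.*

*(i) If $\limsup T/T_\beta<1$ and $\log(2+\beta)=o(\log N)$, then $\liminf\mathrm{Err}(\phi)\ge1$ and $\mathrm{Fail}(\hat g)\to1$.*

*(ii) If either $\limsup T/T_\beta<1$ or $T|\beta|=O(N)$, then $\liminf\mathrm{Err}(\phi)>0$ and $\liminf\mathrm{Fail}(\hat g)>0$.*

Since $|\lambda_{\min}(P)|\asymp|\beta|/N$, part (ii) shows that both signal conditions in Theorem 2.1 are needed. The next result extends the lower bound to more communities and to unequal degrees.

**Proposition 2.1.** *(i) Fix $K\ge2$ and $\varepsilon\in(0,1)$. There are families of $K$-community models that satisfy Assumptions 1–3, $T|\lambda_{\min}(P)|\to\infty$ and $T\ge(1-\varepsilon)T_*$, and that no test distinguishes from a $(K-1)$-community model, in the sense that $\liminf\mathrm{Err}(\phi)\ge1$.*

*(ii) Let $\pi_1,\dots,\pi_N\in[c,1]$ be arbitrary. Theorem 2.3 remains true if, in both classes, each $\theta_i$ is multiplied by $\pi_i$ and $P$ is unchanged. The resulting two-community models have $T_*\asymp T_\beta$.*

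The exponent in Theorem 2.2 is also optimal over $\mathcal S_\beta$.

**Theorem 2.4.** *Assume (2.3), $T\ge T_\beta$, $\mathcal I_\beta\to\infty$, and $\mathcal I_\beta\le(1-\delta)\log N$ for a fixed $\delta\in(0,1)$. Then every sequence of estimators satisfies*
$$\sup_{\mathcal S_\beta}\mathbb P\big(\mathrm{Hamm}(g,\hat g)\ge Ne^{-(1+\delta)\mathcal I_\beta}\big)\to1 .$$

**Remark 2.3.** The least favorable measures for Theorem 2.3 contain order $N$ overlapping baskets of stocks, each hit by its own shocks. Their effects on pairwise intensities are offset, so they create no community. A community appears when one basket and its complement are hit at a different rate, and this basket must stand out among all the others. All measures in our lower bounds have bounded total rate, as Ding et al. (2024) require. They are not exchangeable within communities, and narrower dependence classes may be easier.

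## 3. The phase diagram

Define
$$\varphi(\beta)=\frac{\beta^2}{2(1+\beta)h(\beta)},\qquad\text{so that}\qquad \mathcal I_\beta=\frac T{T_\beta}\,\varphi(\beta)\log N .$$

**Corollary 3.1.** *Assume (2.3) and $\log(2+\beta)=o(\log N)$. Let $T=tT_\beta$ for a constant $t>0$. The following hold in the minimax sense over $\mathcal S_\beta$.*

*(i) If $t<1$, no test or estimator is asymptotically better than guessing.*

*(ii) If $t>1$, then with high probability CES with small enough $\varepsilon$ finds $K$ and mislabels a fraction at most $N^{-(1-o(1))t\varphi(\beta)}$ of the stocks. If $\liminf t\varphi(\beta)>1$, it recovers all labels. If $\limsup t\varphi(\beta)<1$, its exponent is optimal and exact recovery is impossible.*

*(iii) If $\limsup\beta\le0$, and in particular if $\beta\to0$, exact recovery is possible for every $t>1$.*

Table 1 summarizes the regimes. For example, at $\beta=1$ the optimal error fraction falls from $1/2$ to about $N^{-0.65}$ as $T$ crosses $T_\beta$.

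**Table 1.** Thresholds and error exponents, to first order.

| Signal | Detection threshold | Error fraction just above it | Exact recovery threshold |
|---|---|---|---|
| $\beta\to0$ | $N\log N/(2\psi\beta^2)$ | $0$ | same as detection |
| fixed $\beta\in(-1,0)$ | $T_\beta$ | $0$ | same as detection |
| fixed $\beta>0$ | $T_\beta$ | $N^{-\varphi(\beta)}$ | $T_\beta/\varphi(\beta)$ |
| $\beta\to\infty$, $\beta=N^{o(1)}$ | $N\log N/(4\psi\beta\log\beta)$ | $N^{-1/(2\log\beta)}$ | $N\log N/(2\psi\beta)$ |

A Gaussian benchmark shows what the dependence costs. Take $N$ points in dimension $n$, with standard Gaussian noise and opposite centers of squared norm $n\beta/N$, where $\beta>0$. Ndaoud (2022) shows that the optimal exponent is $n\beta^2/\{2N(1+\beta)\}$, and that almost all labels can be recovered as soon as it diverges. For $n=4\psi T$ this exponent equals $\mathcal I_\beta$.

Above $T_\beta$, the error exponent is thus the Gaussian one. The cost of dependence lies in the threshold. For bounded $\beta$, the exponent must reach order $\log N$ before anything can be learned in the worst case.

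## 4. Conclusion

When only pairwise co-jump intensities are specified, the matrix Chernoff bound gives the minimax detection threshold for two symmetric weak communities. The co-jump matrix suffices to reach it, and one cross-fitted step then gives the optimal error exponent. The upper bounds cover degree heterogeneity and any fixed, unknown number of communities.

We have not determined the exact constant for each asymmetric configuration. Growing $K$, self-exciting arrivals and errors in jump detection are also outside the present results.

## Appendix A. Proofs

### A.1. Preliminaries

Write $\nu(f)=\sum_x\nu(x)f(x)$ and $\hat\nu(f)=T^{-1}\sum_{\text{events}}f(x)$. Poisson sums satisfy $\mathrm{Var}\,\hat\nu(f)=\nu(f^2)/T$ and $\mathbb Ee^{T\hat\nu(f)}=e^{T\nu(e^f-1)}$. The latter gives Bernstein's inequality,
$$\mathbb P\big(|(\hat\nu-\nu)(f)|>t\big)\le2\exp\Big\{-\frac{Tt^2}{2\nu(f^2)+2\|f\|_\infty t/3}\Big\}.\tag{A.1}$$

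Let $y=\Psi^{-1/2}x$, $S=\nu(yy^\top)=I+M$, $W=\hat\nu(yy^\top)-S$ and $\|u\|_S^2=u^\top Su$. Since $\|y\|^2\le4R$, every deterministic $u$ satisfies
$$\mathbb E\|Wu\|^2=T^{-1}\nu\big(\|y\|^2(u^\top y)^2\big)\le4R\|u\|_S^2/T.\tag{A.2}$$

Let $z_i=\theta_i(\psi_i\rho_{g_i})^{-1/2}\asymp N^{-1/2}$, and let $Z$ be the $N\times K$ matrix with rows $z_ie_{g_i}^\top$. Then $Z^\top Z=I$ and $M=ZBZ^\top$, where $B_{k\ell}=\sqrt{\rho_k\rho_\ell}P_{k\ell}$. The eigenvalues of $B$ are the $\beta_k$. Put
$$\beta_*=\min_k|\beta_k|,\qquad\sigma^2=\max_k\frac{1+\beta_k}{\beta_k^2},\qquad\eta=\sqrt{\frac{\log N}T}.$$
Assumptions 1–2 give
$$\beta_*\asymp N|\lambda_{\min}(P)|,\qquad\mathcal I=\frac{T\min_i\psi_iz_i^2}{\sigma^2}\asymp\frac T{N\sigma^2},\qquad\frac1{\beta_*}\le C\min(\sigma,\sigma^2).\tag{A.3}$$

**Lemma A.1.** *For $t\ge-1$, $h(t)\le t^2$. If $t_N,t'_N\ge-1$ and $t'_N/t_N\to1$, then $h(t'_N)/h(t_N)\to1$. Moreover, $\varphi\ge1$ on $(-1,0)$, and $1/(1+\beta)\le\varphi(\beta)<1$ for $\beta>0$.*

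*Proof.* Taylor's formula gives $h(t)=t^2q(t)$, where $q(t)=\int_0^1(1-s)(1+st)^{-1}ds\le1$. The function $q$ is continuous and positive on $[-1,0]$. For $t,t'>0$, the ratio $q(t')/q(t)$ lies between $1$ and $t/t'$. This proves the second claim. The last claim follows because $1+s\beta$ lies between $1$ and $1+\beta$. ∎

Suppose that $T\ge T_*$ and $T|\lambda_{\min}(P)|\to\infty$. Then $T\beta_*^2\ge R\log N$ and $T\beta_*/N\to\infty$. Since $\sigma^2\le\beta_*^{-2}+\beta_*^{-1}$, we obtain
$$\eta\le\beta_*/\sqrt R,\qquad\mathcal I\to\infty.\tag{A.4}$$

**Lemma A.2.** *Under Assumptions 1 and 3, $D=\Psi^{1/2}\hat\Psi^{-1/2}$ satisfies $\|D-I\|=O_{\mathbb P}(\eta)$.*

*Proof.* By (A.1) and a union bound, $\max_{ij}|A_{ij}-\Sigma_{ij}|=O_{\mathbb P}(\eta)$. Hence $e:=\max_{i\ne j}|\hat p_{ij}-P_{g_ig_j}|=O_{\mathbb P}(\eta)$.

Any $j$ in the community of $i$ makes the criterion in Step I at most $2e$. Therefore $|P_{g_ig_l}-P_{g_{j(i)}g_l}|\le4e$ for all $l\ne i,j(i)$. Taking $l$ in the community of $i$ gives $|\hat p_{ij(i)}-P_{g_ig_i}|\le5e$. Thus $\max_i|\hat\psi_i-\psi_i|=O_{\mathbb P}(\eta)$. ∎

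Let $y_0=\frac12\Psi^{-1/2}\mathbf 1$, and let $\mathcal H$ be the orthogonal complement of $y_0$ and the columns of $Z$.

**Lemma A.3.** *For $t>0$, the compression of $W$ to $\mathcal H$ has an eigenvalue above $t$ with probability at most $Ne^{-Th(t)/R}$. For $t\in(-1,0)$, the same bound holds for an eigenvalue below $t$.*

*Proof.* This is a Poisson version of the matrix Chernoff inequality. We use Lemma 3.4 of Tropp (2012): independent symmetric random matrices satisfy
$$\mathbb E\,\mathrm{tr}\exp\Big(\sum_j X_j\Big)\le\mathrm{tr}\exp\Big(\sum_j\log\mathbb Ee^{X_j}\Big).$$

Every binary pattern has $\|y-y_0\|^2=R$. So the projection $v$ of $y$ onto $\mathcal H$ has $\|v\|^2\le R$. Also $\nu(vv^\top)=I_{\mathcal H}$. Let $n_x$ count the events with pattern $x$. For any real $s$, convexity of the exponential gives
$$\log\mathbb Ee^{sn_xvv^\top}=T\nu(x)\big(e^{svv^\top}-I_{\mathcal H}\big)\preceq T\nu(x)\frac{e^{sR}-1}Rvv^\top .$$
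Hence $\mathbb E\,\mathrm{tr}\exp\{sT\hat\nu(vv^\top)\}\le N\exp\{T(e^{sR}-1)/R\}$. Apply Markov's inequality with $sR=\log(1+t)$. ∎

### A.2. Proof of Theorem 2.1

*Step 1: at most $K$ eigenvalues are selected.* Let $\tau=R\log N/T$. Define $t_+>0$ and $t_-\in[-1,0)$ by
$$h(t_+)=(1+\varepsilon/2)\tau,\qquad h(t_-)=\min\{1,(1+\varepsilon/2)\tau\}.$$
All eigenvalues of $\hat M$ are at least $-1$, and $\hat R/R\to1$ in probability. So if $t_-=-1$, no negative eigenvalue is selected with high probability, and the statements about $t_-$ below can be skipped.

By Lemma A.3, the compression of $W$ to $\mathcal H$ has its spectrum in $[t_-,t_+]$ with probability at least $1-2N^{-\varepsilon/2}$. Next let
$$\kappa=\sup_{0\ne f\in\mathcal H^\perp}\|Wf\|/\|f\|_S.$$
Since $\dim\mathcal H^\perp\le K+1$, applying (A.2) to an $S$-orthonormal basis gives $\kappa=O_{\mathbb P}(\sqrt{\tau/\log N})$. As $t_\pm^2\ge\tau$, we have $\kappa=o_{\mathbb P}(|t_\pm|)$.

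Write a unit vector as $u=u'+f$, with $u'\in\mathcal H$ and $f\in\mathcal H^\perp$. Put $q=u^\top Mu=f^\top Mf$. Then
$$u^\top(M+W)u=q+u'^\top Wu'+(u+u')^\top Wf,$$
and the last term is at most $2\kappa\sqrt{1+q}$ in modulus. There are two cases.

- If $u$ is orthogonal to the eigenvectors of $M$ with $\beta_k>0$, then $q\le0$ and the form is at most $t_++2\kappa$.
- If $u$ is orthogonal to those with $\beta_k<0$, then $q\ge0$ and the form is at least $t_--2\kappa-\kappa^2$.

By the Courant–Fischer theorem, all but at most $K$ eigenvalues of $M+W$ lie between $(1+o_{\mathbb P}(1))t_-$ and $(1+o_{\mathbb P}(1))t_+$.

Now $I+\hat M=D(S+W)D$. By Courant–Fischer and Lemma A.2, its ordered eigenvalues are those of $S+W$ times factors that are uniformly $1+O_{\mathbb P}(\eta)$. Since $\eta\to0$ and $\eta\le|t_\pm|/\sqrt R$, the preceding conclusion also holds for $\hat M$. By Lemma A.1, all but at most $K$ of its eigenvalues have $h(\lambda)\le(1+\varepsilon/2+o_{\mathbb P}(1))\tau$. Thus $\mathbb P(\hat K\le K)\to1$.

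*Step 2: the signal space is selected.* Now assume the two signal conditions. Let $u_k$ be orthonormal eigenvectors of $M$ for the $\beta_k$. By (A.2)–(A.4), $\|Wu_k\|=o_{\mathbb P}(|\beta_k|)$ and $\eta(1+\beta_k)=o(|\beta_k|)$. Therefore
$$(\hat M-\beta_kI)D^{-1}u_k=DWu_k+(1+\beta_k)(D-D^{-1})u_k$$
has norm $o_{\mathbb P}(|\beta_k|)$.

An unselected eigenvalue has $h(\lambda)\le(1+\varepsilon+o_{\mathbb P}(1))\tau$, whereas $h(\beta_k)\ge(1+2\varepsilon)\tau$. By Lemma A.1, with high probability all such $\lambda$ satisfy $|\lambda-\beta_k|\ge c|\beta_k|$. Expanding $D^{-1}u_k$ in the eigenvectors of $\hat M$ gives $\|(I-\hat U\hat U^\top)D^{-1}u_k\|=o_{\mathbb P}(1)$.

It follows that $\|(I-\hat U\hat U^\top)Z\|=o_{\mathbb P}(1)$, which forces $\hat K\ge K$ with high probability. So $\mathbb P(\hat K=K)\to1$, and
$$\|\hat U-ZO\|=o_{\mathbb P}(1)\quad\text{for an orthogonal matrix }O.\tag{A.5}$$

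*Step 3: preliminary labels.* The $i$th normalized row of $\hat U$ is within $2\|\hat U_{i\cdot}-z_iO_{g_i\cdot}\|/z_i$ of $O_{g_i\cdot}$. By (A.5), these squared distances sum to $o_{\mathbb P}(N)$. The expected cost of k-means++ is at most $8(\log K+2)$ times the optimal cost (Arthur and Vassilvitskii, 2007). Its cost is therefore $o_{\mathbb P}(N)$.

Each community has at least $cN$ stocks, so each row of $O$ is within $o_{\mathbb P}(1)$ of a center. These rows are $\sqrt2$ apart, so the centers are distinct. After relabeling, $\hat C=O^\top+o_{\mathbb P}(1)$ and
$$\|\tilde Z-Z\|=o_{\mathbb P}(1).\tag{A.6}$$
A stock with $\arg\max_k\tilde Z_{ik}\ne g_i$ contributes at least $z_i^2/2$ to the squared Frobenius norm of $\tilde Z-Z$. There are thus $o_{\mathbb P}(N)$ such stocks. ∎

### A.3. Proof of Theorem 2.2

By (A.4), $\mathcal I\to\infty$. Relabel so that (A.6) holds.

*Step 1: expansion of the scores.* Let $W_p=\Psi^{-1/2}A_p\Psi^{-1/2}-S$. Then $W=L^{-1}\sum_pW_p$, and (A.1)–(A.2) apply to $W_p$ with $T/L$ in place of $T$.

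The matrix $V_p=\Psi^{1/2}\hat\Psi_{-p}^{-1/2}\hat U_{-p}$ is independent of $W_p$. Since $(1-1/L)T\ge(1+2\varepsilon)T_*$, Lemma A.2 and (A.5) give $V_p=ZO_p+o_{\mathbb P}(1)$ with $O_p$ orthogonal. Define
$$F_p=V_p(Z^\top V_p)^{-1}-Z.$$
Then $Z^\top F_p=0$, and $\|F_p\|\le\alpha_N$ with high probability for some deterministic positive $\alpha_N\to0$. Set $F_p=0$ where it is undefined or this bound fails. It remains independent of $W_p$.

Put $G_p=(Z+F_p)B^{-1}$ and $\Delta=I-D^{-2}$. We have $MG_p=Z$ and $Y_p=D(M+W_p+\Delta)V_p$. So, with high probability, $Y_p$ has the same column space as
$$X_p=D(Z+W_pG_p+\Delta G_p).$$

By (A.3), each column $u$ of $G_p$ satisfies
$$\|u\|_S\le C\alpha\sigma,\qquad\|u\|\le C\alpha\sigma^2\tag{A.7}$$
with $\alpha=1$. Each column of $F_pB^{-1}$ satisfies (A.7) with $\alpha=\alpha_N$, because $MF_p=0$.

By (A.2), $\|W_pG_p\|=O_{\mathbb P}(\mathcal I^{-1/2})$. By (A.4), $\|\Delta\|/\beta_*=O_{\mathbb P}(N^{-1/2})$. Hence $\|\Delta G_p\|=o_{\mathbb P}(1)$ and
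$$\max_i\|(\Delta G_p)_{i\cdot}\|\le\frac{\|\Delta\|}{\beta_*}\big(\max_iz_i+\alpha_N\big)=o_{\mathbb P}(N^{-1/2}).$$
Thus $\|X_p-Z\|=o_{\mathbb P}(1)$, and
$$\Pi_p\tilde Z=X_p(X_p^\top X_p)^{-1}X_p^\top\tilde Z=X_p(I+o_{\mathbb P}(1)).$$
Averaging over $p$ gives
$$\Big(\frac1L\sum_p\Pi_p\tilde Z\Big)_{i\cdot}=z_ie_{g_i}^\top+(WZB^{-1})_{i\cdot}+\frac1L\sum_p(W_pF_pB^{-1})_{i\cdot}+r_i,\tag{A.8}$$
where $\|r_i\|\le o_{\mathbb P}(1)\{N^{-1/2}+\max_p\|(W_pG_p)_{i\cdot}\|\}$ uniformly in $i$.

*Step 2: the remainders.* Let $u$ be independent of $W_p$ and satisfy (A.7). The function $f=y_i\,u^\top y$ has $\nu(f^2)\le C\alpha^2\sigma^2$ and $\|f\|_\infty\le C\sqrt N\alpha\sigma^2$. By (A.1) and (A.3),
$$\mathbb P\big(|(W_pu)_i|>sN^{-1/2}\big)\le2\exp\Big\{-\frac{c\,\mathcal Is^2}{\alpha^2+\alpha s}\Big\}.$$

Call stock $i$ *regular* if, for all $p$,
$$\|(W_pG_p)_{i\cdot}\|\le C_1N^{-1/2},\qquad\|(W_pF_pB^{-1})_{i\cdot}\|\le\sqrt{\alpha_N/N}.$$
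For a large constant $C_1$ and large $N$, each stock is irregular with probability at most $Ce^{-\mathcal I}$. Uniformly over regular stocks, the last two terms of (A.8) are $o_{\mathbb P}(N^{-1/2})$.

*Step 3: the main term.* For $k\ne\ell$, let $u=ZB^{-1}(e_\ell-e_k)$ and $s(x)=u^\top y$. Then $\nu(s^2)\le2\sigma^2$ and $\|s\|_\infty\le C\sqrt N\sigma$. With $\xi_i=2x_i-1$,
$$2\sqrt{\psi_i}\,(Wu)_i=(\hat\nu-\nu)(\xi_is)+(\hat\nu-\nu)(s).$$
The last term does not depend on $i$ and is $O_{\mathbb P}(\sigma/\sqrt T)=o_{\mathbb P}(N^{-1/2})$.

Let $\delta'=\delta/4$. Since $\mathrm{Var}\,\hat\nu(s^2)\le CN\sigma^4/T=o(\sigma^4)$, the event
$$\mathcal E=\{\hat\nu(s^2)\le2(1+\delta')\sigma^2\text{ for all }k\ne\ell\}$$
has high probability. This one event controls the empirical second moment for every stock, because $(\xi_is)^2=s^2$.

We use the inequality $e^{w-w^2/6}\le1+w+w^2/3$ of Delyon (2009). To check it, note that the logarithm of the ratio of the right side to the left vanishes at zero and has derivative $w^3/(9+9w+3w^2)$. It gives
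$$\mathbb E\exp\big\{T\lambda(\hat\nu-\nu)(\xi_is)-T\lambda^2\hat\nu(s^2)/6\big\}\le\exp\{2T\lambda^2\sigma^2/3\}.$$
Markov's inequality, optimized over $\lambda>0$, yields
$$\mathbb P\big((\hat\nu-\nu)(\xi_is)\ge t,\ \mathcal E\big)\le\exp\Big\{-\frac{Tt^2}{4(1+\delta')\sigma^2}\Big\}.\tag{A.9}$$

By (A.8), the following holds on an event of high probability contained in $\mathcal E$. Every regular stock with $g_i=k$ and $\hat g_i=\ell\neq k$ has
$$(\hat\nu-\nu)(\xi_is)\ge2(1-\delta')\sqrt{\psi_i}\,z_i.$$
For this value of $t$, the bound (A.9) is at most $e^{-(1-3\delta')\mathcal I}$. The expected number of errors on that event is therefore at most $CNe^{-(1-3\delta')\mathcal I}$. Markov's inequality completes the proof. ∎

### A.4. Proof of Theorem 2.3

The construction uses Walsh functions, a classical source of pairwise independence (see Alon et al., 1986). Truncating the likelihood ratio is standard for nearly orthogonal alternatives; see Niles-Weed and Zadik (2020) for related Gaussian all-or-nothing results.

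*The basket measure on $n$ stocks.* Fix a large integer $r_0$. Choose a power of two $m$ with $r_0\le n/m<2r_0$, and let $r=\lceil n/m\rceil$. Then $n\le mr\le(1+1/r_0)n$.

Put stock $i$ in cell $c_i=(i-1)\bmod m$. Each cell has $r$ slots, and its stocks occupy distinct slots. For $a=0,\dots,m-1$, let $g^a_i=(-1)^{\langle a,c_i\rangle}$, where $\langle\cdot,\cdot\rangle$ is the inner product of binary digits. With $E_{ij}=\mathbb 1\{c_i=c_j\}$,
$$\sum_ag^a(g^a)^\top=mE,\qquad\|E\|\le r.\tag{A.10}$$
For odd $a$ we have $g^a_{2j}=-g^a_{2j-1}$, so $|\mathbf 1^\top g^a|\le1$.

The measure $\mu$ has two kinds of events.

- *Cell events* arrive at rate $r$. Each cell independently picks a uniform slot, and the occupant, if any, jumps.
- *Basket events* of type $a$ have the two patterns $(\mathbf 1\pm g^a)/2$, each at rate $2/(mr)$.

Cell events contribute $I+(J-E)/r$ to $\mu(xx^\top)$. Type $a$ contributes $(J+g^a(g^a)^\top)/(mr)$. By (A.10),
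$$\mu(xx^\top)=I+2J/r.\tag{A.11}$$

*The hypotheses.* Take $n=N$. For odd $a$, define
$$\nu_0=\psi\mu+(b-2\psi/r)\delta_{\mathbf 1},\qquad
\nu_a=\nu_0+2d\big(\delta_{(\mathbf 1+g^a)/2}+\delta_{(\mathbf 1-g^a)/2}\big),$$
where $\delta_x$ is a point mass. Thus $\nu_a$ multiplies the rate of type $a$ by $1+\beta'$, with $\beta'=\beta mr/N$. For large $r_0$ all rates are positive. By (A.11), $\nu_0\in\mathcal S_0$, and $\nu_a\in\mathcal S_\beta$ with labels $g^a$.

Reveal the type of every event, which can only help the statistician. Under $\mathbb P_0$, the counts $n_a$ of the odd types are independent Poisson variables with mean $\lambda=4\psi T/(mr)$. The likelihood ratio of $\mathbb P_a$ to $\mathbb P_0$ is
$$\Lambda_a=(1+\beta')^{n_a}e^{-\lambda\beta'}.$$

Say that $\hat g$ *hits* $a$ if $\mathrm{Hamm}(g^a,\hat g)<(1/2-\delta)N$, that is, if $|\hat g^\top g^a|>2\delta N$. By (A.10), $\sum_a(\hat g^\top g^a)^2\le2N^2$. So $\hat g$ hits at most $\delta^{-2}$ indices.

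*Part (i).* Choose $\epsilon>0$ with $T\le(1-3\epsilon)T_\beta$ for large $N$. Under $\mathbb P_a$, the mean of $\log\Lambda_a$ is $\lambda h(\beta')$. By Lemma A.1, this is at most $(1-2\epsilon)\log N$ when $r_0$ is large. The variance is
$$\lambda(1+\beta')\log^2(1+\beta')\le C\lambda h(\beta')\log(3+\beta')=o(\log^2N).$$
Hence $p_N:=\mathbb P_a(\Lambda_a>N^{1-\epsilon})\to0$.

Under $\mathbb P_0$, the variables $\Lambda_a\mathbb 1\{\Lambda_a\le N^{1-\epsilon}\}$ are independent. They have mean $1-p_N$ and second moment at most $N^{1-\epsilon}$. Since $m\asymp N$,
$$\mathbb E_0\Big|\frac2m\sum_{a\text{ odd}}\Lambda_a-1\Big|\le2p_N+\sqrt{2N^{1-\epsilon}/m}\to0 .$$
So the total variation distance between $\mathbb P_0$ and the average of the $\mathbb P_a$ vanishes. This proves the claim about tests. For estimators, the same truncation gives
$$\frac2m\sum_{a\text{ odd}}\mathbb P_a(\hat g\text{ hits }a)\le p_N+\frac{2N^{1-\epsilon}}{m\delta^2}\to0 .$$

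*Part (ii).* By passing to subsequences, we may assume that either $\log(2+\beta)=o(\log N)$ or $\beta\ge N^c$.

In the first case, $h(\beta)\le C|\beta|\log(3+\beta)$ shows that $T|\beta|=O(N)$ implies $T=o(T_\beta)$. Part (i) then applies under either hypothesis.

In the second case, $T_\beta=O(N/\beta)$, so either hypothesis gives $dT=O(1)$. Since $\beta>0$, we have $\Lambda_a\ge e^{-4dT}$. It follows that $\mathrm{Err}(\phi)\ge e^{-4dT}$ and $\mathrm{Fail}(\hat g)\ge e^{-4dT}\{1-2/(m\delta^2)\}$. ∎

### A.5. Proof of Proposition 2.1

(i) Take $\beta=1$ and $T=(1-3\varepsilon/4)N\log N/(4\psi h(1))$. For $K=2$, apply Theorem 2.3(i).

For $K>2$, use the hypotheses of Appendix A.4 on $\lceil(1-\varepsilon/2)N\rceil$ stocks. Divide the other stocks into $K-2$ groups of nearly equal size. Let each group independently follow its own measure of the form $\nu_0$.

The matrix $M$ is block diagonal. Under each alternative, one $\beta_k$ tends to $1$ and the others are of order $N$, so $T_*\sim N\log N/(4\psi h(1))$. The added groups carry no information about the hypothesis. Theorem 2.3(i) applies to the first block, because $1-3\varepsilon/4<1-\varepsilon/2$.

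(ii) Keep each jump of stock $i$ independently with probability $\pi_i$. This multiplies $\theta_i$ by $\pi_i$ and preserves $P$. Any procedure for the thinned data is a randomized procedure for the original data, so the lower bounds carry over. The thinned models satisfy Assumption 1 and have $\beta_*\asymp|\beta|$. Finally, $h(t)\asymp t^2$ for $|t|\le1$ and $h(t)\asymp t\log(1+t)$ for $t\ge1$. Hence $T_*\asymp T_\beta$. ∎

### A.6. Proof of Theorem 2.4

Write $\mathcal I$ for $\mathcal I_\beta=2Td^2/(\psi/N+d)$. The hypotheses give $\varphi(\beta)\le1-\delta$, so $\beta\ge\delta$ by Lemma A.1. Hence $\mathcal I\asymp Td$ and $T\le CN\mathcal I$.

*Step 1: construction.* Let $Q$ be a set of $n=\lceil N/\mathcal I^2\rceil$ stocks, and call the other stocks *anchors*. Build the basket measure $\mu$ on the anchors, and give them the labels $g^1$. Draw the labels in $Q$ independently and uniformly. Since $n=o(N)$, we have $|\mathbf 1^\top g|\le\sqrt N$ with high probability.

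Fix a small $\alpha\in(0,1/3)$, and put
$$\psi'=(1-\alpha)\psi,\qquad w=\frac{\psi'}{mr},\qquad\gamma=\frac{\alpha d}{w+d}.$$
Recall that $\xi_i=2x_i-1$. Given $g$, superpose four independent streams of events.

- **Stream 0.** The anchors follow $\psi'\mu$ with basket type $1$ removed. Each stock in $Q$ jumps independently, with probability $1/r$ at a cell event and $1/2$ at a basket event. This includes events at which no anchor jumps.
- **Stream 1.** The rate is $\lambda_1=4(w+d)/\alpha^2$. Each event draws a uniform sign $\zeta$. Given $\zeta$, the $\xi_i$ are independent, with mean $\zeta\alpha g_i$ for anchors and $\zeta\gamma g_i$ on $Q$.
- **Stream 2.** The rate is $\lambda_2=4(\alpha\psi+w+d)-\lambda_1$. With respect to the uniform law on patterns, the density is
$$f_g=1+\chi\sum_{i<j,\ i,j\in Q}g_ig_j\xi_i\xi_j,\qquad\chi=\frac{4wd}{\lambda_2(w+d)}.$$
- **Stream 3.** All stocks jump together at rate $\lambda_3=b-\alpha\psi-2\psi'/r$.

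These streams are well defined for small $\alpha$, large $r_0$ and large $N$. Indeed $\lambda_3>0$, $\lambda_2\to4\alpha\psi$, $\chi=O(1/N)$ and $f_g\ge1-\chi n/2\ge1/2$.

Every stock has jump intensity
$$(\psi'+2\psi'/r-2w)+(\lambda_1+\lambda_2)/2+\lambda_3=\psi+b+2d .$$
For $i\ne j$, the co-jump intensity is a multiple of $g_ig_j$ plus
$$(2\psi'/r-w)+(\lambda_1+\lambda_2)/4+\lambda_3=b+d.$$
The streams contribute to the coefficient of $g_ig_j$ as follows.

| Pair | Stream 0 | Stream 1 | Stream 2 |
|---|---|---|---|
| two anchors | $-w$ | $w+d$ | $0$ |
| one anchor, one in $Q$ | $0$ | $d$ | $0$ |
| both in $Q$ | $0$ | $d^2/(w+d)$ | $wd/(w+d)$ |

Each row sums to $d$. The measure therefore belongs to $\mathcal S_\beta$ whenever $|\mathbf 1^\top g|\le\sqrt N$.

*Step 2: Stream 1 leaves many labels undecided.* Reveal all events with their streams and the signs $\zeta$. Stream 1 has $n_1=(1+o_{\mathbb P}(1))\lambda_1T$ events, where $\lambda_1T\asymp\mathcal I$.

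For $i\in Q$, let $s_i$ be the sum of $\zeta\xi_i$ over these events. Given $n_1$ and $g$, the $s_i$ are independent, and each is a sum of $n_1$ independent signs with mean $\gamma g_i$. Let $Q_0=\{i\in Q:|s_i|\le1\}$ and $n_0=|Q_0|$. The central binomial coefficient is at least $2^{n_1}/(n_1+1)$, so
$$\mathbb P(i\in Q_0\mid n_1)\ge\frac{(1-\gamma^2)^{n_1/2}}{n_1+1}.$$
Since $\gamma\le\alpha$ and $mr\le(1+1/r_0)N$,
$$-\frac{\lambda_1T}2\log(1-\gamma^2)\le\frac{2Td^2}{(1-\alpha^2)(w+d)}\le\frac{1+1/r_0}{(1-\alpha^2)(1-\alpha)}\,\mathcal I .$$

Choose $\alpha$ and $r_0$ so that the last factor is below $1+\delta/4$. With high probability, the conditional mean of the binomial variable $n_0$ is then at least $Ne^{-(1+\delta/3)\mathcal I}$, which diverges. Hence, with high probability,
$$n_0\ge Ne^{-(1+\delta/2)\mathcal I}\to\infty.\tag{A.12}$$

*Step 3: Stream 2 does not decide them.* Condition on Streams 0, 1 and 3 and on the labels outside $Q_0$. The labels in $Q_0$ are then independent, with odds $\{(1+\gamma)/(1-\gamma)\}^{s_i}$. Each takes either value with probability at least $1/3$.

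Let $g^\circ$ be $g$ with its entries in $Q_0$ set to zero. Let $\mathbb P^\circ$ be the conditional law in which Stream 2 has density $f_{g^\circ}$ instead of $f_g$. Under $\mathbb P^\circ$, the estimator is independent of the labels in $Q_0$.

Let $\mathcal G$ be the event that $\hat g$ or $-\hat g$ makes fewer than $n_0/4$ errors on $Q_0$. Hoeffding's inequality gives $\mathbb P^\circ(\mathcal G)\le2e^{-n_0/72}$.

We have $f_{g^\circ}\ge1/2$, and the products $\xi_i\xi_j$ are orthonormal under the uniform law. Bounding the Kullback–Leibler divergence of each event by its chi-square divergence gives
$$\mathrm{KL}(\mathbb P\,\|\,\mathbb P^\circ)\le2\lambda_2T\chi^2\,n\,n_0\le Cn_0/\mathcal I .$$
Fano's inequality states that
$$\mathbb P(\mathcal G)\log\{1/\mathbb P^\circ(\mathcal G)\}\le\mathrm{KL}(\mathbb P\,\|\,\mathbb P^\circ)+\log2.$$
So $\mathbb P(\mathcal G)\to0$, uniformly on the event (A.12).

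Under the prior, we conclude that $\mathrm{Hamm}(g,\hat g)\ge n_0/4\ge Ne^{-(1+\delta)\mathcal I}$ with high probability. The prior gives mass $1-o(1)$ to $\mathcal S_\beta$, and the theorem follows. ∎

### A.7. Proof of Corollary 3.1

Part (i) is Theorem 2.3(i). For part (ii), note that $T\ge N^{1-o(1)}$ and
$$T|\beta|/N\ge c\log N/\log(3+\beta)\to\infty.$$
By (2.4), Theorems 2.1 and 2.2 apply when $1+3\varepsilon<t$. If $\limsup t\varphi(\beta)<1$, Theorem 2.4 applies for every small $\delta$. Part (iii) follows because Lemma A.1 gives $\liminf\varphi(\beta)\ge1$. ∎

## References

Abbe, E., Bandeira, A.S., Hall, G., 2016. Exact recovery in the stochastic block model. IEEE Trans. Inform. Theory 62, 471–487.

Alon, N., Babai, L., Itai, A., 1986. A fast and simple randomized parallel algorithm for the maximal independent set problem. J. Algorithms 7, 567–583.

Arthur, D., Vassilvitskii, S., 2007. k-means++: The advantages of careful seeding. In: Proc. SODA, 1027–1035.

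Arts, L., 2026. A threshold constant for exact community recovery in the degree-corrected Poisson stochastic block model. arXiv:2609.15793.

Berthet, Q., Rigollet, P., Srivastava, P., 2019. Exact recovery in the Ising blockmodel. Ann. Statist. 47, 1805–1834.

Bunea, F., Giraud, C., Luo, X., Royer, M., Verzelen, N., 2020. Model assisted variable clustering: Minimax-optimal recovery and algorithms. Ann. Statist. 48, 111–137.

Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W., Robins, J., 2018. Double/debiased machine learning for treatment and structural parameters. Econom. J. 21, C1–C68.

Delyon, B., 2009. Exponential inequalities for sums of weakly dependent variables. Electron. J. Probab. 14, 752–779.

Ding, Y., Li, Y., Liu, G., Zheng, X., 2024. Stock co-jump networks. J. Econometrics 239, 105420.

Fernandez V, M., Stephan, L., Zhu, Y., 2026. Achieving the Kesten–Stigum bound in the non-uniform hypergraph stochastic block model. arXiv:2604.20907.

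Gao, C., Ma, Z., Zhang, A.Y., Zhou, H.H., 2018. Community detection in degree-corrected block models. Ann. Statist. 46, 2153–2185.

Gilder, D., Shackleton, M.B., Taylor, S.J., 2014. Cojumps in stock prices: Empirical evidence. J. Bank. Financ. 40, 443–459.

Jin, J., 2015. Fast community detection by SCORE. Ann. Statist. 43, 57–89.

Jin, J., Ke, Z.T., Luo, S., 2021. Optimal adaptivity of signed-polygon statistics for network testing. Ann. Statist. 49, 3408–3433.

Jin, J., Ke, Z.T., Luo, S., Wang, M., 2023. Optimal estimation of the number of network communities. J. Amer. Statist. Assoc. 118, 2101–2116.

Mancini, C., 2009. Non-parametric threshold estimation for models with stochastic diffusion coefficient and jumps. Scand. J. Statist. 36, 270–296.

Massoulié, L., 2014. Community detection thresholds and the weak Ramanujan property. In: Proc. STOC, 694–703.

Moitra, A., Perry, W., Wein, A.S., 2016. How robust are reconstruction thresholds for community detection? In: Proc. STOC, 828–841.

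Mossel, E., Neeman, J., Sly, A., 2015. Reconstruction and estimation in the planted partition model. Probab. Theory Related Fields 162, 431–461.

Mossel, E., Neeman, J., Sly, A., 2018. A proof of the block model threshold conjecture. Combinatorica 38, 665–708.

Ndaoud, M., 2022. Sharp optimal recovery in the two component Gaussian mixture model. Ann. Statist. 50, 2096–2126.

Niles-Weed, J., Zadik, I., 2020. The all-or-nothing phenomenon in sparse tensor PCA. In: Adv. Neural Inf. Process. Syst. 33.

Rudelson, M., 1999. Random vectors in the isotropic position. J. Funct. Anal. 164, 60–72.

Tropp, J.A., 2012. User-friendly tail bounds for sums of random matrices. Found. Comput. Math. 12, 389–434.
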